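# Class Numbers and the Learnability of Verbal Languages Over Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks what determines whether the verbal languages over a finitely generated automatic group can be learnt from positive data. Let $P$ be a finite group of integer matrices and let $\Lambda$ be the ring it spans. It is shown that the finite unions of verbal languages over $\Lambda^m\rtimes P$ are explanatorily learnable iff every right ideal of $\Lambda$ has only finitely many maximal $m$-generated submodules. If $\mathbb Q\otimes\Lambda$ is simple, the same criterion holds for single verbal languages. In particular, the verbal languages over $\mathbb Z[\zeta_n]\rtimes\langle\zeta_n\rangle$ are learnable iff the $n$-th cyclotomic field has class number one; for prime $n$ this means $n\le 19$. Furthermore, a necessary condition is proved for all finitely generated automatic groups, and finite unions of verbal languages are shown to be learnable over exactly seven of the seventeen wallpaper groups.

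## 1 Introduction

In Gold's model of inductive inference [6], a learner receives the members of an unknown language in arbitrary order and outputs a sequence of grammars. A class is explanatorily learnable (**Ex**-learnable) if one algorithm converges to a correct grammar on every such presentation of every language in the class. Angluin [2, 3] described learnability in terms of finite tell-tale sets and introduced the pattern languages as an example.

Hölzl, Jain and Stephan [7] investigated the learning of pattern languages over automatic groups, that is, groups whose domain and multiplication are recognised by finite automata. A pattern without constants is a group word $w$, and the set $L(w)$ of its values in a group $G$ is a *verbal language*; the complexity of these languages was studied by Jain, Miasnikov and Stephan [8]. Write $\mathbf{Verb}(G)$ for the class of verbal languages over $G$ and $\mathbf{Verb}^*(G)$ for the class of their finite unions.

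Two non-Abelian examples are settled in [7]. Over the infinite dihedral group, $\mathbf{Verb}^*(G)$ is learnable [7, Proposition 19]. Over the symmetry group of the square lattice, already $\mathbf{Verb}(G)$ is not [7, Proposition 20]. The question of what separates the learnable groups from the others does not appear to have been raised. For instance, the infinite dihedral group is the case $n=2$ of

$$G_n=\{z\mapsto \zeta_n^{\,i}z+a : i\in\mathbb Z,\ a\in\mathbb Z[\zeta_n]\},\qquad \zeta_n=e^{2\pi \mathrm i/n},$$

and all these groups are automatic and have two generators. Which of them have learnable verbal languages? Corollary 13 shows that there are exactly 46 such $n$. The first failure is $n=23$ and the last success is $n=90$, because learnability over $G_n$ is equivalent to unique factorisation in $\mathbb Z[\zeta_n]$.

Section 3 gives an obstruction which applies to all finitely generated automatic groups. It shows that the negative example of [7] results from a dimension count, which also excludes every irreducible affine Weyl group of rank at least two. Section 4 contains the main result, Theorem 7, which characterises learnability over the groups $\Lambda^m\rtimes P$ for all finite $P$ and all $m$. Section 5 makes the criterion explicit for Abelian $P$ and applies it to the groups $G_n$ and to wreath products. Section 6 treats the wallpaper groups, including the non-split ones. All negative results also hold for non-recursive learners.

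Ring theory has entered inductive inference before. Stephan and Ventsov [13] showed that the ideals of a recursive commutative ring are behaviourally correctly learnable iff the ring is Noetherian. All rings below are Noetherian, and the decisive question is instead how their ideals are generated. The decomposition of a verbal language according to the cosets from which the variables are taken comes from [7, Propositions 11 and 19]; its coefficients are the derivatives of Fox [5]. Words which project onto character components were used for the infinite dihedral group, with a different purpose, by Klyachko, Mazhuga and Miroshnichenko [9].

## 2 Preliminaries

A *tell-tale set* for $L$ in a class $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. The next lemma is the analogue of [7, Theorem 8] for verbal languages.

**Lemma 1.** *Let $G$ be an automatic group and let $\mathcal L$ be $\mathbf{Verb}(G)$ or $\mathbf{Verb}^*(G)$. Then $\mathcal L$ is **Ex**-learnable iff each of its members has a tell-tale set.*

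**Proof.** Necessity holds for arbitrary learners [2]. For sufficiency, enumerate the class as $L_0,L_1,\dots$ Automata for these languages can be computed, so membership and inclusion are decidable. At stage $s$, consider the indices $i\le s$ whose languages contain the data seen so far, and output the least one whose language is minimal under inclusion among these. Let $e$ be the least index of the target. Eventually $L_e$ is minimal, since its tell-tale set has appeared. Each $i<e$ is eventually excluded, either by a datum or because $L_e\subsetneq L_i$. $\square$

A finitely generated group is automatic iff it is virtually Abelian [11]. Such a group has a largest finite normal subgroup, and the quotient by it is *crystallographic*; see, for example, [1, Corollary 2.4]. A crystallographic group $G$ can be described as follows. There are a finite-dimensional rational vector space $V$ and a finite *point group* $P\le \mathrm{GL}(V)$ such that $G\le V\rtimes P$, the group $G$ projects onto $P$, and $A=G\cap V$ is a lattice of full rank. Multiplication is given by $(v,p)(v',p')=(v+pv',pp')$. Here $v$ is the *translation part* and $p$ the *linear part* of $(v,p)$.

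Let $N=|P|$. Let $\Lambda$ and $\Lambda_{\mathbb Q}$ be the integral and rational spans of $P$ in $\mathrm{End}(V)$. The algebra $\Lambda_{\mathbb Q}$ is semisimple by Maschke's theorem.

Let $F$ be the free group on $x_1,\dots,x_k$. A tuple $\tau\in P^k$ defines homomorphisms $F\to P$ and $\mathbb Q[F]\to\Lambda_{\mathbb Q}$, written $\mu\mapsto\mu(\tau)$. Let $P_\tau$ be the group generated by its entries. A substitution $h=((v_1,\tau_1),\dots,(v_k,\tau_k))\in G^k$ is said to *lie over* $\tau$. Induction on the length of $w\in F$ gives

$$w(h)=\Big(\sum_i\lambda_iv_i,\ w(\tau)\Big),\tag{1}$$

where the $\lambda_i$ belong to the integral span of $P_\tau$ and depend only on $w$ and $\tau$. The set of values of $w$ on substitutions over $\tau$ is the *piece* $L_\tau(w)$.

Call $w$ a *law* if $w(\tau)=1$ for all $\tau\in P^k$. The values of a law belong to $A$; an example is $x_1^N$. For $\mu=\sum n_ff\in\mathbb Z[F]$, put $w^\mu=\prod fw^{n_f}f^{-1}$, with the factors in any fixed order. If $h$ lies over $\tau$ and $w(h)\in A$, then

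$$w^\mu(h)=\mu(\tau)\,w(h).$$

Let $\Phi$ be the quotient of $F$ by the subgroup of laws. It is finite, as it embeds into a finite power of $P$. The values $\mu(\tau)$ depend only on the image of $\mu$ in $\mathbb Q[\Phi]$. Thus exponents of laws can be specified in $\mathbb Z[\Phi]$, an arbitrary lift to $\mathbb Z[F]$ being understood.

Two kinds of idempotents will be used. For a subgroup $H$ of $P$ or $\Phi$, let $\pi_H=|H|^{-1}\sum_{g\in H}g$. For a tuple $t$ which generates $P$, let $\varepsilon_t$ be the central idempotent of $\mathbb Q[\Phi]$ such that evaluation at $t$ has kernel $(1-\varepsilon_t)\mathbb Q[\Phi]$. Evaluation at $t$ then maps $\varepsilon_t\mathbb Q[\Phi]$ isomorphically onto $\Lambda_{\mathbb Q}$.

If $P\ne1$, finitely many tuples can always be extended to new variables so that each generates $P$ and their kernels are pairwise distinct: append a list of $P$, and for each tuple a variable which is nontrivial in that tuple only. If $\Lambda_{\mathbb Q}$ is simple, the resulting $\varepsilon_t$ are distinct primitive central idempotents, hence pairwise orthogonal.

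The following lemma allows one piece to be distinguished from all others by congruences.

**Lemma 2.** *Let $t\in P^k$. There are $\mu\in\mathbb Z[F]$ and distinct primes $\ell_\tau$, one for each $\tau\in P^k\setminus\{t\}$, such that $\mu(t)$ is invertible in $\Lambda_{\mathbb Q}$ and*

$$\mu(t)A\not\subseteq\mu(\tau)A+\ell_\tau A\qquad\text{for all }\tau\neq t.$$

*The primes can be chosen above any given bound.*

**Proof.** Choose distinct primes $\ell_\tau\equiv1\pmod N$, so large that $P$ acts faithfully on each $A/\ell_\tau A$. Fix $\tau\ne t$ and $i$ with $\tau_i\ne t_i$. The action of $\tau_i$ on the dual of $A/\ell_\tau A$ is diagonalisable. Hence there are a functional $\varphi$ and an integer $\omega$ with $\varphi\tau_i=\omega\varphi$ and $\varphi t_i\neq\omega\varphi$. For $\mu_\tau=x_i-\omega$, the functional vanishes on $\mu_\tau(\tau)A$ but not on $\mu_\tau(t)A$.

By the Chinese remainder theorem, some $\mu$ is congruent to $\mu_\tau$ modulo $\ell_\tau$ for every $\tau\ne t$. Adding a large integer multiple of $\prod\ell_\tau$ makes $\mu(t)$ invertible. $\square$

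## 3 A necessary condition

Call $v\in V$ *separating* if $\lambda v\ne0$ for every nonzero $\lambda\in\Lambda_{\mathbb Q}$; equivalently, $\dim\Lambda_{\mathbb Q}v=\dim\Lambda_{\mathbb Q}$. Intuitively, a datum which is not separating leaves a coefficient of the unknown word undetermined, and this coefficient can be made divisible by a large prime.

**Theorem 3.** *Let $\widetilde G$ be a finitely generated automatic group whose crystallographic quotient $G$ has no separating vector. Then $\mathbf{Verb}^*(\widetilde G)$ is not **Ex**-learnable. If $\Lambda_{\mathbb Q}$ is simple, then neither is $\mathbf{Verb}(\widetilde G)$.*

**Proof.** It suffices to refute the tell-tale condition over $G$ using only laws. Indeed, let $\widetilde A$ be a torsion-free Abelian normal subgroup of $\widetilde G$ of finite index $n$. The quotient map is injective on $\widetilde A$. For every law $w$, the language of $w^n$ over $\widetilde G$ lies in $\widetilde A$ and is mapped onto $nL(w)$. Thus all relevant inclusions carry over to $\widetilde G$.

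*Finite unions.* Let $t$ list the elements of $P$, with $t_1=1$. Put $\varepsilon=\varepsilon_t$, so that $\varepsilon x_1=\varepsilon$, and choose $M\ge1$ with $M\varepsilon\in\mathbb Z[\Phi]$. Take $\mu$ from Lemma 2 with all $\ell_\tau>MN$, and let

$$w=(x_1^N)^{M\mu\varepsilon},\qquad X=L_t(w)=MN\mu(t)A.$$

For $\tau\ne t$, the set $L_\tau(w)\cap X$ is contained in $X\cap(\mu(\tau)A+\ell_\tau A)$. This is a proper subgroup of $X$ whose index is a power of $\ell_\tau$.

Let $g\in L_\sigma(w)$ for some $\sigma$. The left ideal $\{\eta\in\varepsilon\mathbb Q[\Phi]:\eta(\sigma)g=0\}$ is nonzero, since otherwise $\dim\Lambda_{\mathbb Q}g\ge\dim\Lambda_{\mathbb Q}$. By semisimplicity it contains a nonzero idempotent $\eta$. As $\mu\varepsilon$ is invertible in $\varepsilon\mathbb Q[\Phi]$, this algebra has a nonzero idempotent $\eta'$ with $\mu\varepsilon\eta'=\eta\mu\varepsilon$. Choose a prime $\ell_g$ with $(\ell_g-1)\eta'\in N\mathbb Z[\Phi]$; there are infinitely many. Put

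$$\kappa=1+(\ell_g-1)\eta',\qquad w_g=(x_1^N)^{M\mu\varepsilon\kappa}.$$

This word has three properties.

(a) $g\in L(w_g)$. This holds because $\mu\varepsilon\kappa=(1+(\ell_g-1)\eta)\mu\varepsilon$ and $\eta(\sigma)g=0$.

(b) $L_\tau(w_g)\subseteq L_\tau(w)$ for all $\tau$. To see this, let $h$ lie over $\tau$ and write $\kappa(\tau)h_1^N=h_1^N+Na$ with $a\in A$. Since $\varepsilon(\tau)\tau_1=\varepsilon(\tau)$, one has $\varepsilon(\tau)(ah_1)^N=\varepsilon(\tau)(h_1^N+Na)$. So $w_g(h)$ is the value of $w$ after $h_1$ is replaced by $ah_1$.

(c) $L_t(w_g)=MN\mu(t)\kappa(t)A$ has index $\det\kappa(t)$ in $X$, and this is a positive power of $\ell_g$.

Given a finite $D\subseteq L(w)$, choose the primes $\ell_g$ for $g\in D$ distinct from each other and from the $\ell_\tau$. Then $U=\bigcup_{g\in D}L(w_g)$ satisfies $D\subseteq U\subseteq L(w)$. Moreover, $U\cap X$ is covered by finitely many proper subgroups of $X$ with pairwise coprime indices. These do not cover $X$, by the Chinese remainder theorem. Hence $D$ is not a tell-tale set.

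*Single languages.* Suppose that $\Lambda_{\mathbb Q}$ is simple, and note that the hypothesis forces $P\neq1$. Let $B\le A$ be generated by the $N$-th powers in $G$. Its subgroup $NA$ has finite index and consists of $N$-th powers. So $B=L(w)$ for some $w=x_1^N\cdots x_r^N$.

Given $g_1,\dots,g_s\in B$, choose $\sigma_j$ with $g_j\in L_{\sigma_j}(w)$. After adding variables which do not occur in $w$, the $\sigma_j\in P^k$ generate $P$ and have distinct kernels. As above, choose nonzero idempotents $\eta_j\in\varepsilon_{\sigma_j}\mathbb Q[\Phi]$ with $\eta_j(\sigma_j)g_j=0$. The idempotent

$$\eta=\sum_j\eta_j+1-\sum_j\varepsilon_{\sigma_j}$$

is nonzero in every simple factor of $\mathbb Q[\Phi]$, so $\eta(\tau)\neq0$ for all $\tau$. Choose $\ell>N^k$ such that $\kappa=1+(\ell-1)\eta$ belongs to $\mathbb Z[\Phi]$. Then $L(w^\kappa)$ contains every $g_j$ and lies in the union of the $N^k$ subgroups $\kappa(\tau)B$. Each has index at least $\ell$ in $B$, so $L(w^\kappa)\subsetneq B$. Thus $B$ has no tell-tale set. $\square$

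If $P$ is absolutely irreducible, then $\Lambda_{\mathbb Q}=\mathrm{End}(V)$ by Burnside's theorem. Comparing dimensions gives the following generalisation of [7, Proposition 20].

**Corollary 4.** *If $G$ is crystallographic, $\dim V\ge2$ and $P$ is absolutely irreducible, then $\mathbf{Verb}(G)$ is not **Ex**-learnable. This applies to all irreducible affine Weyl groups of rank at least two.*

On the other hand, adding translations removes every obstruction.

**Proposition 5.** *Every finitely generated automatic group $G$ is a retract of a finitely generated automatic group $\widehat G$ for which $\mathbf{Verb}^*(\widehat G)$ is **Ex**-learnable.*

**Proof.** Let $B$ be an Abelian normal subgroup of $G$ of finite index $n$. Put $R=\mathbb Z[G/B]$ and $\widehat G=R^n\rtimes G$. As in (1), the values of a word on a fixed tuple of cosets of $R^n\oplus B$ form a set $(I^{(n)}\oplus IB)g$. Here $g\in G$, $I$ is a right ideal of $R$, and $I^{(n)}$ is its Cartesian power. Since $I$ has additive rank at most $n$, the coordinates of some $v\in I^{(n)}$ generate $I$. Any set of the same form which contains $vg$ has an ideal containing $I$, and so contains all of $(I^{(n)}\oplus IB)g$. Finitely many elements $vg$ therefore form a tell-tale set. $\square$

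## 4 A characterisation

In this section, $\Lambda$ is a nonzero ring with torsion-free additive group, spanned over $\mathbb Z$ by a finite group $P$ of units. Let $m\ge1$ and

$$A=\Lambda^m,\qquad G=A\rtimes P,$$

where $P$ acts by left multiplication. This agrees with the earlier notation. The vector $(1,0,\dots,0)$ is separating, so Theorem 3 does not apply. Modules are right $\Lambda$-modules, and $J^{(m)}$ denotes the $m$-th Cartesian power of $J$.

**Definition 6.** A finitely generated module $I$ is *$m$-finite* if it has finitely many $m$-generated submodules $J_1,\dots,J_r$ with $I^{(m)}=J_1^{(m)}\cup\dots\cup J_r^{(m)}$.

By the ascending chain condition, this says that $I$ has only finitely many maximal $m$-generated submodules. The property passes to quotients and holds for every $m$-generated module.

**Theorem 7.** *The following are equivalent for $G=\Lambda^m\rtimes P$.*

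(a) *$\mathbf{Verb}^*(G)$ is **Ex**-learnable.*

(b) *Every right ideal of $\Lambda$ is $m$-finite.*

*If $\Lambda_{\mathbb Q}$ is simple, they are also equivalent to the following.*

(c) *$\mathbf{Verb}(G)$ is **Ex**-learnable.*

The main difficulty is that a word which realises a given ideal in one piece also has other pieces. These could cover the chosen piece or reveal it to the learner. Three lemmas deal with this.

Call a set *basic* if it has the form $\sum_{i=1}^m\gamma_iA=(\sum_{i=1}^m\gamma_i\Lambda)^{(m)}$ with $\gamma_i\in\Lambda_{\mathbb Q}$. Call $(\tau,H)$ *admissible* if $\tau\in P^n$ and $H$ is a subgroup of $P$ normalised by $P_\tau$. For a list $\lambda=(\lambda_1,\dots,\lambda_k)$ of elements of $\mathbb Q[F]$, where $F$ is free on $x_1,\dots,x_n$, define

$$S(\lambda)=\bigcup_{(\tau,H)\text{ admissible}}\ \sum_j\lambda_j(\tau)\pi_HA,\qquad S_1(\lambda)=\bigcup_\tau\ \sum_j\lambda_j(\tau)A.$$

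Let $\Delta$ be the two-sided ideal of $\Lambda$ spanned by the elements $p-1$ with $p\in P$, so that $\Lambda=\mathbb Z+\Delta$. Vectors $v_1,\dots,v_k\in A$ are viewed as the rows of a $k\times m$ matrix $(v_{ji})$. Call $\lambda$ *uniform* if there is one integer matrix $C$ such that every element of $S(\lambda)$ can be written as $\sum_j\lambda_j(\tau)\pi_Hv_j$, with $(\tau,H)$ admissible and $(v_{ji})\equiv C\pmod\Delta$.

**Lemma 8.** *Suppose that $S(\lambda)$ is not a finite union of basic sets. Then $\mathbf{Verb}^*(G)$ is not **Ex**-learnable. If $\lambda$ is also uniform, then neither is $\mathbf{Verb}(G)$.*

**Proof.** *The target language.* Add variables $d_1,\dots,d_N,y_1,\dots,y_k$, and let $\widehat H$ be their normal closure in the enlarged group $\Phi$. Choose $M\ge1$ such that all $M\lambda_j\pi_{\widehat H}$ belong to $\mathbb Z[\Phi]$. Put $c=MN$ and

$$w=\prod_j(y_j^N)^{M\lambda_j\pi_{\widehat H}}.$$

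For a substitution $h$, let $\tau$ be the tuple of linear parts of the $x_i$, let $H$ be the image of $\widehat H$ in $P$, and let $v_j$ be the translation part of $y_j$. The pair $(\tau,H)$ is admissible. The linear part of $y_j$ belongs to $H$ and is absorbed by $\pi_H$. Hence

$$w(h)=c\sum_j\lambda_j(\tau)\pi_Hv_j.\tag{2}$$

All admissible pairs and all vectors $v_j$ occur: let the linear parts of the $d_i$ list $H$ and let the $y_j$ be translations. Thus $L(w)=cS(\lambda)$, which is not a finite union of basic sets.

*Covering the data.* Take new variables $z_1,\dots,z_m$ and a further tuple $s$ of variables. For elements $\nu_{ji}$ of the integral group ring of the free group on $s$, let $u$ be the law obtained from $w$ by substituting

$$\theta_j=\prod_{i=1}^m z_i^{\nu_{ji}}$$

for $y_j$. Then $L(u)\subseteq L(w)$. Let $L^0(u)$ be the set of values of $u$ under substitutions in which all $z_i$ are translations.

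Let $D\subseteq L(w)$ be finite, and suppose that its elements $g$ have representations (2) whose matrices $(v^g_{ji})$ are congruent modulo $\Delta$ to one integer matrix $C$. Write

$$v^g_{ji}=C_{ji}+\sum_{p\in P}n^{g,p}_{ji}(p-1)$$

with integer coefficients. Use variables $s_{g,p}$ and put

$$\nu_{ji}=C_{ji}+\sum_{g,p}n^{g,p}_{ji}(s_{g,p}-1).$$

For a given $g$, substitute $(0,p)$ for each $s_{g,p}$, the identity for the other variables in $s$, and the $i$-th unit vector of $\Lambda^m$ for $z_i$. Then $\theta_j$ becomes the translation $v^g_j$. Hence $D\subseteq L^0(u)$.

The assumption on $D$ holds for all singletons, and it holds for all finite sets if $\lambda$ is uniform. So every finite subset of $L(w)$ is covered by finitely many sets $L^0(u)$, and by one of them in the uniform case.

*Omitting a point.* It now suffices to prove the following claim: for each such $u$ there is a finite union $B(u)\subseteq L(w)$ of basic sets such that, for every $b\in L(w)\setminus B(u)$, some word $u'$ satisfies

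$$L^0(u)\subseteq L(u')\subseteq L(w)\setminus\{b\}.$$

Indeed, finitely many sets $B(u)$ cannot exhaust $L(w)$. So one can omit the same $b$ for all words $u$ used to cover a given finite set, and this set is not a tell-tale set.

Let $\Phi'$ be the group $\Phi$ for the variables $x,d,z,s$, and let $\widehat K$ be the normal closure of the $z_i$ in it. For a large integer $\ell\equiv1\pmod{|\Phi'|}$, put

$$\kappa=\pi_{\widehat K}+\ell(1-\pi_{\widehat K})\in\mathbb Z[\Phi'],\qquad u'=u^\kappa.$$

Let $h$ lie over $\rho$, and let $K$ be the image of $\widehat K$ in $P$. Then $K$ is normal in $P_\rho$, so $\pi_K$ and $\kappa(\rho)$ commute with $P_\rho$. By (1), $u'(h)=\kappa(\rho)u(h)$ is the value of $u$ after all translation parts of $h$ are multiplied by $\kappa(\rho)\in\Lambda$. Thus $L(u')\subseteq L(w)$. If the $z_i$ are translations, then $K=1$ and $u'(h)=u(h)$. Thus $L^0(u)\subseteq L(u')$.

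Next, $\pi_Ku(h)$ is computed. Let $a_i$ and $v_j$ be the translation parts of $z_i$ and $\theta_j$ under $h$. The map $(v,p)\mapsto(\pi_Kv,\,p|_{\pi_KV})$ is a homomorphism on $V\rtimes P_\rho$ which sends the values of the $z_i$ to translations. Therefore $\pi_Kv_j=\pi_K\sum_i\nu_{ji}(\rho)a_i$. Apply (2) to the substitution for $x,d,y$ induced by $h$. Its group $H$ lies in $P_\rho$, so $HK$ is a subgroup and $\pi_H\pi_K=\pi_{HK}$. This gives

$$\pi_Ku(h)=\sum_{i=1}^m\gamma_ia_i,\qquad\text{where }\gamma_i=c\sum_j\lambda_j(\tau)\pi_{HK}\nu_{ji}(\rho).$$

The $\gamma_i$ depend only on $\rho$. As $(\tau,HK)$ is admissible, the basic set $\sum_i\gamma_iA$ lies in $cS(\lambda)=L(w)$. Define $B(u)$ as the union of these sets over all $\rho$. It is independent of $\ell$.

Finally, fix $b\in L(w)\setminus B(u)$. Choose $\ell$ so large that none of the finitely many nonzero vectors $(1-\pi_K)b$, for $K\le P$, belongs to $(\ell/N)A$. If $u'(h)=b$, then

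$$(1-\pi_K)b=\ell(1-\pi_K)u(h)\in(\ell/N)A.$$

It follows that $b=\pi_Kb=\pi_Ku(h)\in B(u)$, a contradiction. $\square$

**Lemma 9.** *If some right ideal of $\Lambda$ is not $m$-finite, then there is a list $\lambda$ such that neither $S(\lambda)$ nor $S_1(\lambda)$ is a finite union of basic sets.*

**Proof.** Let $I_0$ be such an ideal. By semisimplicity of $\Lambda_{\mathbb Q}$, it is a direct summand of a right ideal of finite index, which then also fails to be $m$-finite. So assume that $I_0$ has finite index $f$. For $q$ coprime to $f$, one has $I_0+q\Lambda=\Lambda$ and $I_0/qI_0\cong\Lambda/q\Lambda$.

Let $t$ list $P$, and take $\mu$ from Lemma 2 with all $\ell_\tau>fN$. Choose $\alpha_j\in\mathbb Z[F]$ such that the $\alpha_j(t)$ generate $I_0$. Put $\lambda_j=\mu\alpha_j$ and $I=\mu(t)I_0$. Then $I\cong I_0$ and $I^{(m)}\subseteq S_1(\lambda)\subseteq S(\lambda)$. Moreover,

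$$I\not\subseteq\mu(\tau)\Lambda+\ell_\tau\Lambda\qquad\text{for }\tau\ne t.\tag{3}$$

Suppose, for a contradiction, that finitely many basic sets $J^{(m)}\subseteq S(\lambda)$ cover $I^{(m)}$.

Call $J$ *small* if $(J\cap I)+\ell I\ne I$ for some prime $\ell\nmid f$. A generating tuple of $J$ lies in $S(\lambda)$, so $J\subseteq\sum_j\lambda_j(\tau)\pi_H\Lambda$ for some admissible pair. There are three cases.

- If $\tau=t$ and $H=1$, then $J\subseteq I$.
- If $\tau=t$ and $H\ne1$, then $\pi_H$ is a central idempotent different from $1$. So $J$ has smaller additive rank than $I$ and is small.
- If $\tau\neq t$, then $NJ\subseteq\mu(\tau)\Lambda$. Hence $J\cap I\subseteq\mu(\tau)\Lambda+\ell_\tau\Lambda$, and $J$ is small by (3).

As $I$ is not $m$-finite, some $v\in I^{(m)}$ lies in none of the sets $J^{(m)}$ of the cover with $J\subseteq I$. Every subgroup of a finitely generated Abelian group is an intersection of subgroups of finite index. So there is $r\ge1$ with $v\notin(J+rI)^{(m)}$ for all these $J$.

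Fix a witnessing prime for each small $J$, and enlarge $r$ to a multiple of these primes. Write $r=qq'$, where $q$ is composed of the witnessing primes and $q'$ is coprime to them. The module $I/qI$ is cyclic. So there is $v'\in I^{(m)}$ which is congruent to $v$ modulo $q'I$ and whose first coordinate generates $I/qI$.

Choose $J$ in the cover with $v'\in J^{(m)}$. Then $(J\cap I)+qI=I$, so $J$ is not small, and therefore $J\subseteq I$. Multiplying $J+qI=I$ by $q'$ gives $q'I\subseteq J+rI$. Hence $v\in(J+rI)^{(m)}$, a contradiction. $\square$

**Lemma 10.** *Suppose that $\Lambda_{\mathbb Q}$ is simple and $P\neq1$. For every list $\lambda$ there is a uniform list $\lambda'$ with $S(\lambda')=S_1(\lambda)$.*

**Proof.** The nonzero two-sided ideal $\Delta$ has finite index. Choose integer matrices $C^1,\dots,C^r$ representing all $k\times m$ matrices over $\Lambda/\Delta$. On a set $x'$ of new variables, choose tuples $t^1,\dots,t^r$ which generate $P$ and have distinct kernels. Let $\varepsilon_a$ be a lift of $\varepsilon_{t^a}$ to the rational group ring of the free group on $x'$. Define

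$$\lambda'_j=\sum_a\varepsilon_a\lambda_j\quad(1\le j\le k),\qquad\lambda'_{k+i}=\sum_a\varepsilon_a\sum_jC^a_{ji}\lambda_j\quad(1\le i\le m).$$

Consider an admissible pair $((\tau,\tau'),H)$, where $\tau'$ belongs to the variables $x'$. If all $\varepsilon_a(\tau')$ vanish, the pair contributes $\{0\}$ to $S(\lambda')$. If $\varepsilon_a(\tau')\ne0$, then evaluation at $\tau'$ is injective on the simple factor belonging to $t^a$, and by dimension maps it onto $\Lambda_{\mathbb Q}$. So $\varepsilon_a(\tau')=1$, the other $\varepsilon_b(\tau')$ vanish, and $P_{\tau'}$ spans $\Lambda_{\mathbb Q}$. The idempotent $\pi_H$ is then central and equals $0$ or $1$. The pair thus contributes $\{0\}$ or $\sum_j\lambda_j(\tau)A$. This proves $S(\lambda')\subseteq S_1(\lambda)$.

Conversely, let $(v_{ji})\equiv C^a\pmod\Delta$. Write $C^a_j$ for the $j$-th row of $C^a$ and $e_i$ for the unit vectors of $\Lambda^m$. Then

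$$\sum_j\lambda_j(\tau)v_j=\sum_j\lambda'_j(\tau,t^a)(v_j-C^a_j)+\sum_i\lambda'_{k+i}(\tau,t^a)e_i.$$

This proves the reverse inclusion. It also proves uniformity, with $C$ consisting of $k$ zero rows followed by the identity matrix. $\square$

**Proof of Theorem 7.** By (1), each piece of a verbal language has the form $I^{(m)}\times\{p\}$ for a right ideal $I$. If (b) holds, every $L\in\mathbf{Verb}^*(G)$ is therefore a finite union of sets $J^{(m)}\times\{p\}$, where $J$ is generated by the coordinates of one vector $v$. Any piece containing $(v,p)$ contains $J^{(m)}\times\{p\}$. So these finitely many elements $(v,p)$ form a tell-tale set for $L$, and Lemma 1 gives (a) and (c).

If (b) fails, then Lemmas 8 and 9 refute (a). In this case $\Lambda\neq\mathbb Z$, so $P\neq1$. For simple $\Lambda_{\mathbb Q}$, Lemmas 8, 9 and 10 thus refute (c). $\square$

Condition (b) is strictly weaker than the requirement that all right ideals be $m$-generated.

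**Example 11.** Let $P$ be the quaternion group of order eight and let $\Lambda=\mathbb Z\oplus\mathbb Zi\oplus\mathbb Zj\oplus\mathbb Zk$. Let $\mathcal H$ be the Hurwitz order, whose right ideals are principal, and let $\omega\in\mathcal H$ be a unit of order three. The two-sided ideal $\mathfrak P=(1+i)\mathcal H$ lies in $\Lambda$, with $\mathcal H/\mathfrak P=\mathbb F_4$ and $\Lambda/\mathfrak P=\mathbb F_2$.

If $I$ is a nonzero right ideal of $\Lambda$ and $I\mathcal H=a\mathcal H$, then $a\mathfrak P=I\mathfrak P\subsetneq I\subseteq a\mathcal H$. So $a^{-1}I$ is one of $\Lambda,\omega\Lambda,\omega^2\Lambda$ or their union $\mathcal H$. Hence $\mathbf{Verb}^*(\Lambda\rtimes P)$ is **Ex**-learnable, although $\mathfrak P$ is not a principal right ideal of $\Lambda$.

## 5 Learning over groups with Abelian point group

Now let $P$ be Abelian. The minimal prime ideals $\mathfrak p_1,\dots,\mathfrak p_s$ of $\Lambda$ have intersection zero. Each $O_i=\Lambda/\mathfrak p_i$ is the ring of integers of a cyclotomic field, and $\Lambda$ has finite index in $\prod_iO_i$. Let $b(\Lambda)$ be the largest number of minimal primes contained in one maximal ideal.

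Forster's theorem [4] will be used: a finitely generated module $I$ over a commutative Noetherian ring $R$ is $m$-generated if, for every prime $\mathfrak p$, the localisation $I_{\mathfrak p}$ is generated by $m-\dim(R/\mathfrak p)$ elements.

**Theorem 12.** *For Abelian $P$, the class $\mathbf{Verb}^*(\Lambda^m\rtimes P)$ is **Ex**-learnable iff both of the following hold:*

(a) *$m\ge b(\Lambda)$;*

(b) *if $m=1$, then every $O_i$ has class number one.*

**Proof.** Theorem 7 is applied in three cases.

Suppose that $m<b(\Lambda)$. Let a maximal ideal $\mathfrak m$ contain $\mathfrak p_1,\dots,\mathfrak p_{m+1}$ and the rational prime $p$. The module $I=O_1\oplus\dots\oplus O_{m+1}$ is isomorphic to an ideal of $\Lambda$. The identities $e_1,\dots,e_{m+1}$ of its summands give a basis of $I/\mathfrak mI$. For $r\ge1$, let $J_r$ be generated by

$$e_1+p^re_{m+1},\ e_2,\ \dots,\ e_m.$$

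If $J_r\subseteq J\subseteq I$ and $J$ is $m$-generated, these $m$ elements are independent in $J/\mathfrak mJ$ and hence form a basis. By Nakayama's lemma, $J_{\mathfrak m}=(J_r)_{\mathfrak m}$. The projection of this module to the last summand is $p^r(O_{m+1})_{\mathfrak m}$, which determines $r$. So no $m$-generated submodule contains two of the $J_r$, and $I$ is not $m$-finite.

Suppose that $m\ge\max(b(\Lambda),2)$. Filter an ideal $I$ by the submodules $I\cap\mathfrak p_1\cap\dots\cap\mathfrak p_i$. The $i$-th factor embeds into $O_i$. Its localisation at a maximal ideal $\mathfrak m$ vanishes unless $\mathfrak p_i\subseteq\mathfrak m$, in which case it is an ideal of a discrete valuation ring. So $I_{\mathfrak m}$ is $b(\Lambda)$-generated. At a minimal prime one generator suffices. As $\dim\Lambda=1$, Forster's theorem shows that $I$ is $m$-generated.

Finally, suppose that $m=b(\Lambda)=1$. The $\mathfrak p_i$ are pairwise comaximal, so $\Lambda=\prod_iO_i$. If all class numbers are one, every ideal is principal. Otherwise, take a nonprincipal ideal $I$ of some $O_i$. Each principal subideal lies in $\mathfrak qI$ for a maximal ideal $\mathfrak q$ of $O_i$. By the Chinese remainder theorem, finitely many $\mathfrak qI$ do not cover $I$. So $I$ is not $1$-finite. $\square$

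For $\Lambda=\mathbb Z[\zeta_n]$ the algebra $\Lambda_{\mathbb Q}$ is a field, so Theorem 7(c) applies. Masley and Montgomery [10] proved that $\mathbb Q(\zeta_n)$ has class number one exactly for the values of $n$ in (d) below. This answers the question from the introduction.

**Corollary 13.** *The following are equivalent for $n\geq1$.*

(a) *$\mathbf{Verb}(G_n)$ is **Ex**-learnable.*

(b) *$\mathbf{Verb}^*(G_n)$ is **Ex**-learnable.*

(c) *$\mathbb Q(\zeta_n)$ has class number one.*

(d) *$n\le22$, or $n$ is one of* 24, 25, 26, 27, 28, 30, 32, 33, 34, 35, 36, 38, 40, 42, 44, 45, 48, 50, 54, 60, 66, 70, 84, 90.

*Over $\mathbb Z[\zeta_n]^m\rtimes\langle\zeta_n\rangle$ with $m\ge2$, both classes are **Ex**-learnable for all $n$.*

The choice $\Lambda=\mathbb Z[P]$ gives the wreath products $\mathbb Z^m\wr P$. Here the threshold for $m$ can be arbitrarily large.

**Corollary 14.** *Let $P$ be a finite Abelian group. Then $\mathbf{Verb}^*(\mathbb Z^m\wr P)$ is **Ex**-learnable iff, for every prime $p$, the group $P$ has at most $m$ cyclic $p$-subgroups, counting the trivial one.*

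**Proof.** Let $\mathfrak m$ be a maximal ideal containing $p$, and write $P=P_p\times P'$ with $P_p$ the Sylow $p$-subgroup. One has $\mathbb Z[\zeta_a]\otimes\mathbb Z[\zeta_b]\cong\mathbb Z[\zeta_{ab}]$ for coprime $a,b$. So the minimal primes of $\mathbb Z[P]$ are the ideals generated by a minimal prime $\mathfrak q$ of $\mathbb Z[P_p]$ and a minimal prime $\mathfrak q'$ of $\mathbb Z[P']$.

The ideal $\mathfrak m$ contains every $\mathfrak q$, because $\mathbb Z[P_p]$ has only one maximal ideal above $p$. It contains exactly one $\mathfrak q'$, because the primitive idempotents of $\mathbb Q[P']$ have denominators prime to $p$. The ideals $\mathfrak q$ correspond to the Galois classes of characters of $P_p$, and their number equals the number of cyclic subgroups of $P_p$. This determines $b(\mathbb Z[P])$. It equals $1$ only for $P=1$, so condition (b) of Theorem 12 adds nothing. $\square$

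## 6 Learning over the wallpaper groups

The wallpaper groups are the seventeen crystallographic groups with $\dim V=2$; see [12] for their description and names. The negative example of [7] is $p4m$.

**Theorem 15.** *For a wallpaper group $G$, the class $\mathbf{Verb}^*(G)$ is **Ex**-learnable iff $G$ is one of $p1$, $p2$, $p3$, $p4$, $p6$, $pm$, $pmm$.*

**Proof.** The groups $p1$ and $p2$ are covered by Theorem 7 with $\Lambda=\mathbb Z$ and $m=2$. The groups $p3,p4,p6$ are $G_3,G_4,G_6$. The groups $p3m1$, $p31m$, $p4m$, $p4g$, $p6m$ are excluded by Corollary 4.

For the other seven groups, $P$ is $\langle\sigma\rangle$ or $\langle\sigma,-1\rangle$, where $\sigma=\mathrm{diag}(1,-1)$. The groups $pm$ and $pmm$ are $\mathbb Z^2\rtimes P$. Their pieces have the form $(a\mathbb Z\times b\mathbb Z)\times\{p\}$, and the elements $((a,b),p)$ provide tell-tale sets. The groups $cm$ and $cmm$ are $\Lambda\rtimes P$ with $\Lambda=\{(a,b)\in\mathbb Z^2:a\equiv b\bmod 2\}$. Here $b(\Lambda)=2$, so Theorem 12 excludes them.

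It remains to exclude $pg$, $pmg$ and $pgg$. Choose coordinates in which $A=\mathbb Z^2$ and the squares of the elements with linear part $\sigma$ form the set $T\times\{0\}$, where $T$ is the set of odd integers. If $-\sigma\in P$, the squares of the elements with that linear part form $\{0\}\times T'$, where $T'$ is $T$ or $2\mathbb Z$. Squares are laws. Using variables $y,z,z'$, define

$$\alpha=(1+y)(1+z)(1+z'),\qquad\beta=(1-y)(1+z)(1+z'),$$

$$w=(z^2)^{3\alpha}(z'^2)^{5\beta},\qquad w_a=(y^2)^{3a\alpha}(z'^2)^{5\beta}\quad(a\in\mathbb Z).$$

Let $U=L(y^{24})\cup L(y^{40})$, so that $24A\cup40A\subseteq U\subseteq12A\cup20A$.

The matrices $\alpha(\tau)$ and $\beta(\tau)$ are diagonal with entries $0$ and $8$. Both are nonzero only for $\tau=(\pm\sigma,1,1)$, so all other pieces of $w$ and $w_a$ lie in $U$. Evaluating at these two tuples gives

$$U\cup L(w)=U\cup(48\mathbb Z\times80\mathbb Z)\cup(80\mathbb Z\times48\mathbb Z),$$

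$$U\cup L(w_a)=U\cup(24aT\times80\mathbb Z)\cup(80\mathbb Z\times24aT'),$$

where the last set in each line is absent if $-\sigma\notin P$. In all cases,

$$U\cup L(w)\cup L(w_1)=U\cup\bigcup_{a\in\mathbb Z}L(w_a).$$

The point $(24\cdot2^j,80)$ is not in $U$, and it belongs to $L(w_a)$ only for $a=\pm2^j$. So no finite subunion on the right equals the language on the left. This language therefore has no tell-tale set in $\mathbf{Verb}^*(G)$. $\square$

The two classes considered in this article do not always behave alike.

**Proposition 16.** *Over the Klein bottle group $pg$, the class of verbal languages is **Ex**-learnable, while the class of their finite unions is not.*

**Proof.** Only the first assertion remains to be shown. Identify $((c,d),\sigma^{2c})\in pg$ with $(c,d)\in\frac12\mathbb Z\times\mathbb Z$. An automorphism of the free group does not change $L(w)$. So assume that $x_1$ has exponent sum $e\ge0$ in $w$ and that all other variables have exponent sum zero.

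The first coordinates of $L(w)$ form $\frac e2\mathbb Z$. Each piece has the form $e(c+\mathbb Z)\times f\mathbb Z$ with $c\in\{0,\frac12\}$, and both values of $c$ occur. Let $D$ consist of the points $(ec,f)$, one for each piece. If $D\subseteq L(u)\subseteq L(w)$, the first coordinates show that $u$ has the same value of $e$. A piece of $u$ containing $(ec,f)$ then contains $e(c+\mathbb Z)\times f\mathbb Z$. Hence $L(u)=L(w)$, and Lemma 1 applies. $\square$

## 7 Conclusion and Future Work

| Group $G$ | $\mathbf{Verb}^*(G)$ is **Ex**-learnable iff |
|---|---|
| $\Lambda^m\rtimes P$ | every right ideal of $\Lambda$ is $m$-finite |
| $\mathbb Z[\zeta_n]^m\rtimes\langle\zeta_n\rangle$ | $m\ge2$ or $\mathbb Q(\zeta_n)$ has class number one |
| $\mathbb Z^m\wr P$, $P$ finite Abelian | for each prime $p$, $P$ has at most $m$ cyclic $p$-subgroups |
| Wallpaper group | $G$ is $p1$, $p2$, $p3$, $p4$, $p6$, $pm$ or $pmm$ |

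**Table 1.** The families for which learnability has been characterised.

Table 1 collects the characterisations obtained. Learning can fail because no vector is separating, because too many components of $\Lambda$ meet at one prime, or because of a nontrivial ideal class. The groups $pg$, $pmg$ and $pgg$ show that a non-split extension can cause a further failure, even when the corresponding split group is learnable.

A criterion covering every finitely generated automatic group has not been obtained. By these examples it would have to involve the extension as well as the lattice. It also remains open how Theorem 7 must be modified for single verbal languages when $\Lambda_{\mathbb Q}$ is not simple.

## References

1. Simon André and Gianluca Paolini. Homogeneity in Coxeter groups and split crystallographic groups. arXiv:2504.18354, 2025.
2. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
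3. Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
4. Otto Forster. Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring. *Mathematische Zeitschrift*, 84:80–87, 1964.
5. Ralph H. Fox. Free differential calculus I: Derivation in the free group ring. *Annals of Mathematics*, 57:547–560, 1953.
6. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
7. Rupert Hölzl, Sanjay Jain and Frank Stephan. Learning pattern languages over groups. *Theoretical Computer Science*, 742:66–81, 2018.
8. Sanjay Jain, Alexei Miasnikov and Frank Stephan. The complexity of verbal languages over groups. *Logic in Computer Science*, LICS 2012, pages 405–414. IEEE Computer Society, 2012.
9. Anton A. Klyachko, Andrey M. Mazhuga and Veronika Yu. Miroshnichenko. Virtually free finite-normal-subgroup-free groups are strongly verbally closed. *Journal of Algebra*, 510:319–330, 2018.
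10. J. Myron Masley and Hugh L. Montgomery. Cyclotomic fields with unique factorization. *Journal für die reine und angewandte Mathematik*, 286/287:248–256, 1976.
11. Graham Oliver and Richard M. Thomas. Automatic presentations for finitely generated groups. STACS 2005, *Springer LNCS* 3404:693–704, 2005.
12. Doris Schattschneider. The plane symmetry groups: their recognition and notation. *American Mathematical Monthly*, 85:439–450, 1978.
13. Frank Stephan and Yuri Ventsov. Learning algebraic structures from text. *Theoretical Computer Science*, 268:221–273, 2001.
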